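\documentclass{elsarticle}

\usepackage[english]{babel}
\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\GG}{\mathcal{G}}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{A Busy Period Proof of Arrival Rate Scaling in the Cavity Model of Load Balancing with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose a dispatcher sends each job to an idle server whenever it remembers one, and otherwise to the shortest or least loaded of $d$ random queues. Hellemans and Van Houdt showed that, under the cavity method, the equilibrium response time is distributed as in the system without memory whose arrival rate is multiplied by $\pi_0^{1/d}$. Here $\pi_0$ is the probability that the memory is empty.

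We give one short proof for both policies. It assumes Poisson arrivals, first-come-first-served queues and a load below one, and allows any distribution of positive job sizes. The proof shows that the two queues at the cavity have the same busy periods, and needs no differential equations. Separately, we show that for a given $\pi_0$ each of the two cavity models has at most one equilibrium. Convergence of finite systems to the cavity model is not addressed.
\end{abstract}
\maketitle

\section{Introduction}
A dispatcher in a large cluster can keep delays low by inspecting only a few servers per job. Under the SQ($d$) policy it samples $d$ servers and picks the one with the fewest jobs \cite{mitzenmacher,vvedenskaya}. Under the LL($d$) policy it picks the one with the least remaining work \cite{blp2012,hvh2018}. Either policy can be combined with a memory of idle servers, so that the sample decides only when this memory is empty.

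Hellemans and Van Houdt \cite{hvh} analyzed these combinations with the cavity method of \cite{blp2010}, which follows a single queue and treats the others as independent copies of it. Their main result (Theorems 2, 3, 4 and 6 in \cite{hvh}) concerns the equilibrium of this model. It states that the policy with memory and arrival rate $\lambda$ has the same response time distribution as the classic policy with arrival rate $\lambda\pi_0^{1/d}$, where $\pi_0$ is the probability of an empty memory. The purpose of this paper is to give a simpler proof of that result. As in \cite{hvh}, we do not attempt to prove that the cavity model is the limit of the finite systems.

The proof in \cite{hvh} treats four cases: SQ($d$) with exponential, phase type and general job sizes, and LL($d$). In each case it derives differential or integro-differential equations for the transient regime, rescales their stationary form, and computes the response time distribution. The rescaling we use is the one found there. Two special cases have earlier roots. For $d=1$, Lu et al.\ \cite{lu} found that Join-Idle-Queue behaves as a system with a reduced load. A server is then an M/G/1 queue with a different arrival rate when idle, and comparing its busy periods with those of an ordinary M/G/1 queue is a known idea. For exponential job sizes, Wang, Feng and Cheng \cite{wang} obtained the queue length distribution of a Join-Idle-Queue scheme that falls back on SQ($d$). Our only tool is the classical cycle formula for regenerative processes \cite[Chapter VI]{asmussen}, which Bramson, Lu and Prabhakar \cite[Section 2]{blp2013} applied to the queue at the cavity without memory.

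The observation we add is that the busy period comparison works for every $d$, although the arrival rates then depend on the unknown equilibrium. Put $c=\pi_0^{1/d}$ and replace each competitor of a busy queue by an idle queue with probability $1-c$. The busy queue can only receive a job if none of its $d-1$ competitors is replaced, which multiplies its arrival rate by $c^{d-1}$. Lowering $\lambda$ to $c\lambda$ brings this factor to $c^d=\pi_0$, which is exactly the effect of the memory. Of the policy we use only that a busy queue never beats an idle one, so no case distinction is needed.

For SQ($d$) with non-exponential job sizes, \cite{hvh} passes from identical equations to identical solutions, and so takes uniqueness of the equilibrium for granted. Our theorem matches the equilibria of the two systems directly and does not need this. For completeness we also prove uniqueness, by a separate argument.

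Section \ref{sec:model} introduces the model and Section \ref{sec:cavity} defines the queue at the cavity. Section \ref{sec:analysis} contains the entire proof of the main result. Uniqueness is treated in Section \ref{sec:unique}, and Section \ref{sec:conclusions} concludes.

\section{Model Description}\label{sec:model}
There are $N$ servers, each working at unit speed in first-come-first-served (FCFS) order. Jobs reach a dispatcher as a Poisson process of rate $\lambda N>0$. Their sizes are i.i.d.\ copies of a strictly positive random variable $\GG$ with cdf $G$, ccdf $\bar G$ and mean $\E[G]$. We assume $\rho=\lambda\E[G]<1$, but do not require $G$ to have a density.

If the dispatcher has an idle server in memory, an arriving job is sent to such a server. Otherwise the dispatcher samples $d\geq 1$ servers and applies SQ($d$) or LL($d$), breaking ties uniformly at random. Several schemes for filling the memory are described in \cite[Section 3]{hvh}. In equilibrium, a scheme enters the cavity model only through the probability $\pi_0\in[0,1]$ that the memory is empty, and our arguments hold whatever this value is. The \emph{classic} policy, without memory, is the case $\pi_0=1$.

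\section{Description of the queue at the cavity}\label{sec:cavity}
We recall the model of \cite[Section 4]{hvh}. For LL($d$), the state of a queue is its workload. For SQ($d$), it is the number of jobs together with the remaining size of the job in service, and the sizes of waiting jobs are drawn when their service starts. (For phase type job sizes one may record the phase instead of the remaining size.) The idle state is denoted by $0$, the unit mass at $0$ by $\delta_0$, and all other states are called busy.

An \emph{environment} is a probability distribution $H$ on the states whose mass $H(0)$ at the idle state is positive. Let $q_H(x)$ be the probability that the policy selects a queue in state $x$ when its $d-1$ competitors are drawn independently from $H$. In the environment $H$, the queue at the cavity receives jobs at rate
\begin{equation}\label{eq:rate}
a(x)=\lambda\pi_0\, d\, q_H(x)+\frac{\lambda(1-\pi_0)}{H(0)}\,\mathbf{1}\{x=0\}
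\end{equation}
when its state is $x$. The first term counts jobs assigned by sampling. The second counts jobs assigned from memory, which are shared among the idle servers. Note that $a$ is bounded and $a(0)>0$.

We call $H$ an \emph{equilibrium} if it is a stationary distribution of this queue, that is, a time-independent solution of the cavity dynamics. Requiring $H(0)>0$ loses nothing, because a queue with a bounded arrival rate has a positive probability of finishing its work before the next arrival.

By symmetry, the queue selected among $d$ independent samples from $H$ has distribution $d\,q_H(x)H(\mathrm{d}x)$. The state of the queue that a job joins therefore has the probability distribution
\begin{equation}\label{eq:J}
J(\mathrm{d}x)=\pi_0\, d\, q_H(x)H(\mathrm{d}x)+(1-\pi_0)\delta_0(\mathrm{d}x)=\frac{a(x)}{\lambda}\,H(\mathrm{d}x).
\end{equation}
The response time $R$ is the work in a queue drawn from $J$ plus an independent job size. In particular, $J$ and $G$ determine the distribution of $R$.

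\section{Analysis of the queue at the cavity}\label{sec:analysis}

\subsection{Busy periods}
A busy period starts when a job enters the idle queue and ends when the queue is idle again. For a measurable set $A$ of busy states, let $B(A)$ be the mean time spent in $A$ during a busy period. The measure $B$ depends on the arrival rates in the busy states, but not on $a(0)$. The following is the classical cycle formula, with its proof included to keep the paper self-contained.

\begin{proposition}\label{prop:cycle}
Consider a queue with a bounded state dependent arrival rate $a$ such that $a(0)>0$. A distribution $H$ with $H(0)>0$ is stationary if and only if
\begin{equation}\label{eq:cycle}
H(A)=a(0)H(0)\,B(A)\qquad\text{for all sets $A$ of busy states.}
\end{equation}
In that case $1-H(0)=\E[G]\int a\,\mathrm{d}H$.
\end{proposition}
\begin{proof}
The state $X_t$ regenerates whenever the queue empties. A cycle consists of an idle period and a busy period, so its mean occupation measure is $\nu=\delta_0/a(0)+B$. Equation \eqref{eq:cycle} says precisely that the total mass $|\nu|$ is finite and $H=\nu/|\nu|$.

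Start from $0$ and let $T$ be the length of the first cycle. If $|\nu|=\E[T]<\infty$, the Markov property gives
$$
\int \P_x\{X_t\in A\}\,\nu(\mathrm{d}x)=\E\int_t^{T+t}\mathbf{1}\{X_s\in A\}\,\mathrm{d}s=\nu(A)
$$
for any set of states $A$, since the paths on $[0,t]$ and $[T,T+t]$ have the same law. Hence $\nu/|\nu|$ is stationary.

Conversely, start from a stationary $H$ and let $\tau$ be the first idle time. As $a$ is bounded, $h(x)=\P_x\{\tau<\infty\}$ is positive for all $x$. For $\varepsilon>0$ we have
$$
\P\{n<\tau<\infty\}=\E[h(X_n);\tau>n]\geq\varepsilon\big(\P\{\tau=\infty\}-H\{h<\varepsilon\}\big).
$$
Letting $n\to\infty$ and then $\varepsilon\to0$ shows that $\tau<\infty$ a.s. By stationarity the queue is idle at arbitrarily large times, so it completes infinitely many i.i.d.\ cycles. By the strong law of large numbers the fraction of idle time tends to $\nu(0)/|\nu|$. Its mean is $H(0)>0$, so $|\nu|<\infty$. Likewise the fraction of time in any set $A$ tends to $\nu(A)/|\nu|$ and has mean $H(A)$.

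Finally, a cycle contains $\int a\,\mathrm{d}\nu$ arrivals on average. By Wald's identity its mean busy time is $\E[G]\int a\,\mathrm{d}\nu$, and dividing by $|\nu|$ gives the last claim.
\end{proof}

By \eqref{eq:J} we have $a(0)H(0)=\lambda J(0)$ and $\int a\,\mathrm{d}H=\lambda$. Thus an environment $H$ is an equilibrium if and only if
\begin{equation}\label{eq:equilibrium}
H=\lambda J(0)\,B\qquad\text{on the busy states,}
\end{equation}
and in equilibrium the queue is busy with probability $\rho$.

\subsection{SQ($d$) and LL($d$) with general job sizes}
We can now prove the main result of \cite{hvh}.

\begin{theorem}\label{thm:main}
Consider SQ($d$) or LL($d$) with $d\geq1$, any distribution of positive job sizes with $\rho<1$, and any $\pi_0\in[0,1]$. Put $c=\pi_0^{1/d}$. If $H$ is an equilibrium of the policy with memory and arrival rate $\lambda$, then
\begin{equation}\label{eq:map}
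\tilde H=cH+(1-c)\delta_0
\end{equation}
is an equilibrium of the classic policy with arrival rate $c\lambda$, and the corresponding response times $R$ and $\tilde R$ are equal in distribution. If $\pi_0>0$, then $H\mapsto\tilde H$ is a bijection between the equilibria of the two systems.
\end{theorem}
\begin{proof}
Let $H$ be any environment. A tilde marks the quantities of the classic policy with arrival rate $c\lambda$ in the environment \eqref{eq:map}. If $c=0$, this queue has no arrivals, $\tilde H=\delta_0$ is stationary and $J=\tilde J=\delta_0$. So assume $c>0$.

A sample from $\tilde H$ is a sample from $H$ that is kept with probability $c$ and otherwise replaced by an idle queue. A busy queue never beats an idle one, so it is selected exactly when all $d-1$ competitors are kept and it beats them. Hence, for every busy state $x$,
$$
\tilde a(x)=c\lambda\, d\, q_{\tilde H}(x)=c\lambda\, d\, c^{d-1}q_H(x)=a(x).
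$$
The busy periods of the two queues therefore have the same law, and $\tilde B=B$.

On the busy states $\tilde H=cH$, so there \eqref{eq:J} gives $\tilde J=\tilde a\tilde H/(c\lambda)=aH/\lambda=J$. Both are probability distributions, so they also agree at $0$. Thus $\tilde J=J$, and $R$ and $\tilde R$ are equal in distribution.

The equilibrium condition \eqref{eq:equilibrium} for $\tilde H$ now reads
$$
cH=c\lambda J(0)\,B\qquad\text{on the busy states,}
$$
which is the condition for $H$ multiplied by $c$. So $\tilde H$ is an equilibrium if and only if $H$ is.

The map \eqref{eq:map} is clearly injective. It is onto because an equilibrium of the classic policy gives mass $c\rho$ to the busy states. Dividing it by $c$ on these states and placing mass $1-\rho>0$ at $0$ yields an environment that is mapped to it.
\end{proof}

\begin{remark}
Equation \eqref{eq:map} also contains the relation between the queue length and workload distributions in \cite{hvh}: their tails are those of the classic policy with arrival rate $c\lambda$, divided by $c$. Moreover, busy periods start, and hence end, at rate $\lambda J(0)=\lambda(1-\pi_0\rho^d)$. This is the rate from which \cite{hvh} computes $\pi_0$ when idle servers report to the dispatcher.
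\end{remark}

\section{Uniqueness of the equilibrium}\label{sec:unique}
This section is not used in the proof of Theorem \ref{thm:main}. It justifies speaking of \emph{the} response time of each system.

\subsection{SQ($d$)}
Uniqueness is known for job sizes with a decreasing hazard rate and for small loads \cite{blp2012}. Agarwal and Ramanan \cite{agarwal} characterize the invariant states one queue length at a time, and prove uniqueness for $d=2$ under regularity conditions on $G$. We also proceed by queue length, using a rate balance of the kind known for queues with length dependent arrival rates \cite{kerner,oz}.

\begin{proposition}\label{prop:SQ}
The classic SQ($d$) policy with FCFS service and $\rho<1$ has at most one equilibrium.
\end{proposition}
\begin{proof}
Let $u_k$ be the probability of at least $k$ jobs in an equilibrium, so that $u_0=1$ and $u_1=\rho$. With $k$ jobs present, the arrival rate is
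$$
a_k=\lambda d\sum_{j=0}^{d-1}\binom{d-1}{j}\frac{(u_k-u_{k+1})^ju_{k+1}^{d-1-j}}{j+1}=\lambda\sum_{i=0}^{d-1}u_k^iu_{k+1}^{d-1-i}.
$$
Jumps from $k$ to $k+1$ occur at the long-run rate $f_k=a_k(u_k-u_{k+1})=\lambda(u_k^d-u_{k+1}^d)$, and so do jumps from $k+1$ to $k$.

We claim that $u_0,\dots,u_k$ determine $u_{k+1}$ for $k\geq1$. This is clear if $u_k=0$, so assume $u_k>0$, which makes $a_0,\dots,a_k$ positive. After each jump from $k$ to $k-1$ the queue starts a fresh service, or is idle if $k=1$. Let $Y$ be the remaining size of the job in service when the length next equals $k$. The successive values of $Y$ are i.i.d. Their law depends only on $G$ and $a_0,\dots,a_{k-1}$, and so is determined by $u_0,\dots,u_k$.

A stay at length $k$ that begins with remaining size $y$ ends in an arrival with probability $1-e^{-a_ky}$. Stays entered from below occur at rate $f_{k-1}$ and begin with a copy of $Y$. Stays entered from above occur at rate $f_k$ and begin with a copy of $\GG$. By the strong law of large numbers,
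$$
f_k=f_{k-1}\E[1-e^{-a_kY}]+f_k\E[1-e^{-a_k\GG}],
$$
that is,
$$
\lambda(u_k^d-u_{k+1}^d)\,\E[e^{-a_k\GG}]=f_{k-1}\,\E[1-e^{-a_kY}].
$$
View this as an equation for $u_{k+1}\in[0,u_k]$. Since $a_k$ is nondecreasing in $u_{k+1}$, the left side is strictly decreasing and the right side is nondecreasing. This proves the claim.

By induction all $u_k$, and hence all $a_k$, are determined. By Proposition \ref{prop:cycle}, a queue with given arrival rates has at most one stationary distribution.
\end{proof}

\subsection{LL($d$)}
For LL($d$), uniqueness is part of \cite[Theorem 2.2]{blp2012}. It also follows directly from the integral equation of \cite[Theorem 4.1]{hvh2018}, which we rederive.

\begin{proposition}\label{prop:LL}
The classic LL($d$) policy with $\rho<1$ has at most one equilibrium.
\end{proposition}
\begin{proof}
Let $W_t$ be the workload in an equilibrium and $\bar F$ its ccdf, and fix $w>0$. The bounded stationary process $\min(W_t,w)$ decreases at unit speed while $0<W_t\leq w$, an event of probability $\rho-\bar F(w)$. Jobs arrive at mean rate $\lambda$ and find a workload $V$ with ccdf $\bar F^d$. Each raises the process by $\min(\GG,(w-V)^+)$, with $\GG$ independent of $V$. Equating the mean decrease and the mean increase gives
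$$
\rho-\bar F(w)=\lambda\int_0^w\big(1-\bar F(u)^d\big)\bar G(w-u)\,\mathrm{d}u.
$$
The difference $D$ of two such ccdfs satisfies $|D(w)|\leq\lambda d\int_0^w|D(u)|\,\mathrm{d}u$, so $D=0$ by Gr\"onwall's inequality.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem \ref{thm:main}, and for a given $\pi_0$, each of the two systems has at most one equilibrium.
\end{corollary}
\begin{proof}
For $\pi_0>0$, combine Propositions \ref{prop:SQ} and \ref{prop:LL} with the bijection of Theorem \ref{thm:main}. For $\pi_0=0$ the classic queue is always idle in equilibrium. The queue with memory then receives no jobs while busy, so $B$ depends on $G$ only, $J(0)=1$, and \eqref{eq:equilibrium} determines $H$.
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}
In equilibrium, the queue at the cavity with memory and the classic queue with arrival rate $\lambda\pi_0^{1/d}$ differ only in the length of their idle periods. Their busy periods have the same law, and so do their response times. This explains why the scaling found in \cite{hvh} is the same for SQ($d$) and LL($d$) and for all job size distributions.

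We have not addressed the existence of an equilibrium, beyond showing that for $\pi_0>0$ one system has one exactly when the other does. Nor have we addressed convergence as time or the number of servers grows. It would be interesting to see whether the comparison of busy periods can be turned into a coupling of finite systems, so that the asymptotic independence results of \cite{blp2012} carry over to policies with memory.

\end{document}
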